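\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{The Feature Capacity of Entropy Weighted Power \textit{k}-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy weighted power $k$-means is designed for data in which most features are irrelevant. Its minimizers are known to converge to those of a population objective, but this does not say when they find the clusters. We ask how many irrelevant features the method can tolerate when its entropy penalty is tuned as well as possible. For standardized Gaussian mixtures with $n$ points and $d$ relevant features, the answer is governed by an explicit exponent $\kappa>1$. The method can both cluster and select features up to dimension $d^{\kappa+o(1)}$. At a power $s$ with $|s|=o(n)$, it can cluster up to dimension $|s|d^{\kappa+o(1)}$. At the end of annealing there is a sharp threshold of order $nd^{2\kappa}/\log^2d$, whose constant we identify in terms of the ground state energy of a spin glass. Beyond these limits, global minimizers fail for every value of the penalty.
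\end{abstract}

\section{Introduction}
Given points $x_1,\dots,x_n\in\R^p$, $k$-means clustering looks for centroids $\Theta=(\theta_1,\dots,\theta_k)$ that make the average squared distance to the nearest centroid small. When few coordinates carry information, it is natural to learn a weight for each of them. The Entropy Weighted Power $k$-means (EWP) method of \citet{ewp} minimizes
\begin{equation}\label{obj}
f_s(\Theta,w)=\frac1n\sum_{i=1}^n M_s\big(\|x_i-\theta_1\|_w^2,\dots,\|x_i-\theta_k\|_w^2\big)+\lambda\sum_{l=1}^p w_l\log w_l
\end{equation}
over centroids and probability vectors $w$. Here $\lambda>0$, $\|y\|_w^2=\sum_l w_ly_l^2$, and $M_s(y)=(k^{-1}\sum_h y_h^s)^{1/s}$. Following \citet{xl}, the power $s$ is annealed from $-1$ toward $-\infty$, where $M_{-\infty}=\min$. The entropy penalty comes from \citet{fm} and \citet{jnh}.

The purpose of the penalty is to concentrate the optimal weights on the relevant features. Existing theory does not decide when this happens. \citet{ewp} prove convergence to the population minimizer in fixed dimension, and \citet{cpd} give uniform concentration bounds for entropy-regularized $k$-means. \citet{acp} note that without the penalty all weight goes to a single feature. For the related Minkowski weights, \citet{am} bound the weight of a feature in terms of the dispersions of a given partition. The remaining difficulty is that the partition is itself optimized, and can adapt to whichever features receive weight.

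There are two natural benchmarks. With $d$ relevant features of constant strength, clustering without any use of sparsity tolerates dimensions up to order $nd^2$ \citep{gv,nd}. Methods that exploit sparsity can go much further \citep{jkw}. In the model below, correlation screening succeeds even when $\log p$ is a small power of $n$.

In this article we locate EWP between these benchmarks. To our knowledge, these are the first matching recovery and failure thresholds for an entropy weighted clustering objective. Our contributions are as follows.
\begin{itemize}
\item We identify an exponent $\kappa>1$ such that EWP can both recover the clusters and concentrate its weight on the relevant features up to $p=d^{\kappa+o(1)}$, and no further (Theorem~\ref{select}).
\item We show that at a power $|s|=o(n)$, the limit for clustering alone is $p=|s|d^{\kappa+o(1)}$ (Theorem~\ref{finite}).
\item We find the threshold at $s=-\infty$ to within a factor $1+o(1)$. It has order $nd^{2\kappa}/\log^2d$, so optimal entropy weighting has the effect of replacing $d$ by $d^\kappa/\log d$ (Theorem~\ref{main}).
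\end{itemize}
The failure statements hold simultaneously for all $\lambda$, so they cover every data-driven tuning rule.

After some background, Section~\ref{setup} sets up the model and reduces \eqref{obj} to a problem about memberships. Section~\ref{theory} proves the thresholds, and Section~\ref{disc} discusses their scope.

\paragraph{Power means and memberships}
For $s\in[-\infty,-1]$, put $m=1+1/|s|\in[1,2]$ and $\varphi(u)=(ku)^m/k$. Let $\Delta$ be the probability simplex in $\R^k$. We use the identity behind fuzzy $c$-means \citep{bez}:
\begin{equation}\label{var}
M_s(y)=\min_{u\in\Delta}\sum_{h=1}^k\varphi(u_h)y_h,\qquad y\in[0,\infty)^k.
\end{equation}
If $s$ is finite and $\min y>0$, the unique minimizer is $u_h\propto y_h^s$. Otherwise the minimizers are the vectors supported on the smallest entries of $y$. On $\Delta$ we have $1\le\sum_h\varphi(u_h)\le k^{1/|s|}$.

\paragraph{Associative memories}
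Eliminating $\Theta$ and $w$ from \eqref{obj} leaves an energy of the kind used in exponential Hopfield networks \citep{dem,lm}, with the \emph{features} as stored patterns. Competition between one large term and many smaller ones in such sums is familiar from the random energy model \citep{der}. Closest in spirit is \citet{ale}, whose signal-to-noise analysis of one attention step finds a temperature window in which noisy examples are pooled, between a regime of crosstalk and a regime of memorization. The same picture guides our analysis of global minimizers.

\section{The Capacity of Entropy Weighting}\label{setup}
\paragraph{A Motivating Example}
Take two equally likely clusters. Each of $d$ relevant features equals $\pm\sqrt{1/2}$ according to the cluster, plus $N(0,1/2)$ noise, and the other features are standard normal. The true partition explains $50\%$ of the variance of every relevant feature. Splitting the data by the sign of one relevant feature mislabels $16\%$ of the points, but explains $68\%$ of the variance of that feature.

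We will see that at $s=-\infty$, EWP rewards these partitions by about $de^{0.50/\lambda}$ and $e^{0.68/\lambda}$. The truth is preferred only while $1/\lambda$ is below about $(\log d)/0.18$, and its reward is then at most about $d^{3.77}$. That reward must also outweigh whatever the irrelevant features offer.

\subsection{Problem Formulation}
Fix $k\ge2$, positive cluster probabilities $\pi_1,\dots,\pi_k$, and a signal strength $\rho\in(0,1)$. Fix a nonempty finite set $\mathcal M\subset\R^k$ of \emph{profiles}, each with $k$ distinct entries and with $\sum_j\pi_j\mu_j=0$ and $\sum_j\pi_j\mu_j^2=\rho$. Put $\sigma_\mu^2=1-\rho$ for $\mu\in\mathcal M$, and $\sigma_0=1$. For independent $J\sim\pi$ and $\xi\sim N(0,1)$, write $X_\mu=\mu_J+\sigma_\mu\xi$.

Each relevant feature $l\le d$ has a profile $\mu^l\in\mathcal M$, and each profile is used by at least a fixed positive fraction of these features. The irrelevant features $l>d$ have $\mu^l=0$. With independent labels $z_i\sim\pi$ and standard normal $\xi_{il}$, the raw data are
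\[
\tilde x_{il}=\mu^l_{z_i}+\sigma_{\mu^l}\,\xi_{il}.
\]
We obtain $x_{il}$ by standardizing each feature, so that $\sum_i x_{il}=0$ and $\sum_i x_{il}^2=n$.

As $n\to\infty$, the numbers $d$, $p$ and $s\in[-\infty,-1]$ may vary, with $s\to s_*\in[-\infty,-1]$. Put $L=\log(np)$. Define
\begin{align*}
\alpha&=1-\min_{\mu\in\mathcal M\cup\{0\}}\ \inf_{t\in\R^k}\ \E\,M_{s_*}\big(((X_\mu-t_h)^2)_{h\le k}\big),\\
\gamma&=1-\min_{\mu\in\mathcal M}\ \min_{t\in\R^k}\ \sum_{j}\pi_j\,M_{s_*}\big((1-\rho+(\mu_j-t_h)^2)_{h\le k}\big).
\end{align*}
Thus $\alpha$ is the best gain on one feature when memberships may depend on that feature, and $\gamma$ is the best gain when they depend only on the true label. We assume throughout:
\begin{itemize}
\item[A1] $d\to\infty$, $p\ge2d$, $L^5=o(n)$ and $L=o(p)$.
\item[A2] Whenever $(\mu,t)$ attains $\gamma$, each $\mu_j$ has a unique nearest entry $t_{h(j)}$ of $t$, and $j\mapsto h(j)$ is a bijection.
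\end{itemize}
Assumption A2 says that the smoothing is mild enough to keep the true clusters apart. It holds automatically when $s_*=-\infty$, where $\gamma=\rho$. It also holds for all sufficiently negative $s_*$, since an optimal $t$ satisfies $\sum_j\pi_j\min_h(\mu_j-t_h)^2\le k^{1/|s_*|}-1$.

Lemma~\ref{gains} shows that $0<\gamma<\alpha$. The \emph{capacity exponent} is
\begin{equation}\label{kappa}
\kappa=\frac{\alpha}{\alpha-\gamma}>1,\qquad\text{so that}\qquad\frac1\kappa+\frac\gamma\alpha=1.
\end{equation}
For two equally likely clusters with $s_*=-\infty$ and $\rho\le1/2$, the density of $X_\mu$ is log-concave. Its optimal two-point quantizer is then unique \citep{kie}, hence symmetric, and $\alpha=\max_\mu(\E|X_\mu|)^2$. This gives $\kappa\approx1.45$ at $\rho=0.2$ and $\kappa\approx3.77$ at $\rho=0.5$. For $s_*=-\infty$ and large $k$, $\alpha$ is close to $1$ and $\kappa$ is close to $1/(1-\rho)$.

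A \emph{solution} is a global minimizer $(\hat\Theta,\hat w)$ of \eqref{obj}, together with labels $\hat z_i$ assigning each point to a $\|\cdot\|_{\hat w}$-nearest centroid. Its error $\err(\hat z)$ is the fraction of $i$ with $\hat z_i\ne z_i$, minimized over permutations of the labels. A solution is \emph{collapsed} if every centroid equals the grand mean $0$.

\subsection{Optimization}
Let $U$ be an $n\times k$ membership matrix with rows $u_i\in\Delta$. Put $\phi_{ih}=\varphi(u_{ih})$ and $r_i=\sum_h\phi_{ih}$, and let $\phi_h\in\R^n$ be the $h$th column of $(\phi_{ih})$. Let $v_l=(x_{il})_{i\le n}/\sqrt n$, a unit vector orthogonal to $\one$. The \emph{gain} of feature $l$ is
\[
G_l(U)=1-\min_{t\in\R^k}\frac1n\sum_{i,h}\phi_{ih}(x_{il}-t_h)^2 .
\]
The optimal $t_h$ are weighted means. Substituting them gives $G_l=b_l-a_l$, where
\[
a_l=\frac1n\sum_i(r_i-1)x_{il}^2,\qquad b_l=v_l^\top Kv_l,\qquad K=\sum_{h:\,\phi_h\ne0}\frac{\phi_h\phi_h^\top}{\one^\top\phi_h}.
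\]
Here $0\le a_l\le k/|s|$, and $K$ has rank at most $k$ with $0\preceq K\preceq\diag(r)\preceq kI$.

Put $\beta=1/\lambda$. Insert \eqref{var} into \eqref{obj} and minimize over $\Theta$ and then $w$. The result is $1-\lambda\log Z(U)$, where
\begin{equation}\label{Z}
Z(U)=\sum_{l=1}^p e^{\beta G_l(U)}.
\end{equation}
Call labels $\hat z$ \emph{compatible} with $U$ if $u_{i\hat z_i}=\max_hu_{ih}$ for all $i$. Every solution yields a maximizer $\hat U$ of $Z$ with which its labels are compatible, and $\hat w_l=e^{\beta G_l(\hat U)}/Z(\hat U)$. When $s=-\infty$ we take $\hat U$ to be the indicator matrix of $\hat z$. The uniform membership matrix has $Z=p$, and a solution with $\hat U$ uniform is collapsed.

Finally, write $G_{\max}=\max_lG_l$ and define the \emph{pooled gains}
\[
\Gamma_\mu(U)=1-\min_{t\in\R^k}\frac1n\sum_{i,h}\phi_{ih}\big(1-\rho+(\mu_{z_i}-t_h)^2\big),\qquad \Gamma(U)=\max_{\mu\in\mathcal M}\Gamma_\mu(U).
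\]

\section{Theoretical Properties}\label{theory}
The letters $c,C$ denote positive constants that do not depend on $n$, $U$ or $\lambda$. A statement holds \emph{with high probability} if it holds on events of probability tending to one, with deterministic $o(1)$ terms. Lemmas~\ref{random} and~\ref{noise} supply these events. All other arguments are deterministic on them, and pass freely to subsequences.

The concentration inequalities of Hoeffding, Bernstein and Hanson--Wright, Gaussian concentration and Sudakov's inequality are used as in \citet{ver}. Put
\[
P=I-\frac{\one\one^\top}{n},\qquad \omega=\sqrt{\frac{p-d}{n}},\qquad A=\sum_{l>d}\Big(v_lv_l^\top-\frac{P}{n-1}\Big).
\]
The first lemma shows that no membership matrix can overfit more than a few features.

\begin{lem}\label{random}
There is a constant $C_0$ such that, with $\tau=C_0L/n$, the following hold with high probability.
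\begin{itemize}
\item[(a)] For every $l$, the empirical law of $(z_i,x_{il})$ is within $2$-Wasserstein distance $o(1/L)$ of the law of $(J,X_{\mu^l})$.
\item[(b)] For every $U$ and $\delta\in[L^{-2},1]$, at most $C\delta^{-3}$ features $l\le d$ have $|G_l(U)-\Gamma_{\mu^l}(U)|>\delta$.
\item[(c)] $\|A\|\le C(1+\omega)$, and $\sum_{l>d:\,b_l>\tau}b_l\le C$ for every $U$.
\item[(d)] $\sum_l\min(x_{il}^2,1)\ge cp$ for every $i$.
\end{itemize}
\end{lem}
\begin{proof}
With high probability, the cluster proportions and all raw feature means and variances are within $O(\sqrt{L/n})$ of their population values. Standardization therefore moves each column by $O(\sqrt{L/n})=o(L^{-2})$ in root mean square.

(a) The expected Wasserstein distance between $N(0,1)$ and its empirical law on $N$ samples is $O(N^{-1/4})$ \citep{fg}. This distance is an $N^{-1/2}$-Lipschitz function of the sample. Apply Gaussian concentration within each cluster and feature, and correct the cluster proportions by moving mass $O(\sqrt{L/n})$. The total distance is $O((L/n)^{1/4})=o(1/L)$.

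(b) Condition on the labels and put $Q=\diag(r)-K$, so that $1-G_l=v_l^\top Qv_l$. For $l\le d$, the raw column $\tilde x_{\cdot l}$ satisfies
\[
\E[\tilde x_{\cdot l}^\top Q\tilde x_{\cdot l}/n]=1-\Gamma_{\mu^l}(U)+O(1/n).
\]
For fixed $Q$ of bounded norm, these quadratic forms are independent. Each deviates from its mean by more than $\delta/4$ with probability at most $Ce^{-cn\delta^2}$, by Hanson--Wright and the Gaussian tail bound for the linear term.

Every $Q$ is a bounded diagonal matrix minus at most $k$ bounded rank-one matrices. This family has a $c\delta$-net in operator norm of size $(C/\delta)^{(k+1)n}$. The probability that some net point has $N$ deviating features is at most
\[
(C/\delta)^{(k+1)n}\big(Cpe^{-cn\delta^2}\big)^N.
\]
Since $L=o(n\delta^2)$, this is at most $e^{-n}$ for $N=\lceil C'\delta^{-3}\rceil$ with $C'$ large. Passing from the net to all $Q$, and standardizing, costs less than $\delta/4$. A union bound over dyadic $\delta$ finishes the proof.

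(c) For $l>d$, the vectors $\sqrt{n-1}\,v_l$ are independent, isotropic and uniformly sub-Gaussian in $\one^\perp$. A matrix with $N$ such rows has all $n-1$ singular values within $C(\sqrt n+t)$ of $\sqrt N$, with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.6.1]{ver}. Taking $N=p-d$ and $t=\sqrt n$ bounds $\|A\|$.

Taking $t^2=3NL$ and a union bound gives $\|\sum_{l\in S}v_lv_l^\top\|\le C(1+|S|L/n)$ for every set $S$ of irrelevant features. Since $\tr K\le k^2$, we get $\sum_{l\in S}b_l\le C(1+|S|L/n)$. For $S=\{l>d:b_l>\tau\}$ we have $|S|\le\tau^{-1}\sum_{l\in S}b_l$. If $C_0$ is large, the last term is absorbed into the left side.

(d) By Hoeffding's inequality and $L=o(p)$, every row has at least $cp$ irrelevant entries with $|\xi_{il}|\ge2$. These entries have $|x_{il}|\ge1$.
\end{proof}

The next lemma says that optimizing the pooled gain recovers the clusters, while optimizing a single feature does not.

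\begin{lem}\label{gains}
We have $0<\gamma<\alpha$. On the events of Lemma~\ref{random}:
\begin{itemize}
\item[(a)] $\max_UG_{\max}(U)=\alpha+o(1)$. If $s=-\infty$, the error is $o(1/L)$.
\item[(b)] $\max_U\Gamma(U)=\gamma+o(1)$. If $\Gamma(U)\to\gamma$ and $\hat z$ is compatible with $U$, then $\err(\hat z)\to0$.
\item[(c)] There is $\eta\in(0,\alpha)$ such that, for large $n$, every $U$ with compatible labels of error below $\eta$ has $G_{\max}(U)\le\alpha-\eta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $M_s^{(j)}(y)$ be the minimum in \eqref{var} subject to $u_j=\max_hu_h$. It is jointly continuous in $(m,y)$. By the description of the minimizers in \eqref{var},
\begin{equation}\label{strict}
M_s^{(j)}(y)>M_s(y)\quad\text{whenever }y_j>\min_hy_h.
\end{equation}
If $t$ is not constant, then $t_J$ fails to be nearest to $X_\mu$ with positive probability, because each conditional law of $X_\mu$ has full support. Hence
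\begin{equation}\label{gap}
\E\,M_{s_*}^{(J)}\big(((X_\mu-t_h)^2)_h\big)>1-\alpha
\end{equation}
for every nonconstant $t$ and every $\mu\in\mathcal M\cup\{0\}$.

In the definition of $\gamma$, the choice $t=0$ has cost $1$ and is not optimal by A2. So $\gamma>0$. Take an optimal $(\mu,t)$, labelled so that $h(j)=j$. Put $y^j=(1-\rho+(\mu_j-t_h)^2)_h$, and let $u^j$ attain \eqref{var} at $y^j$ with power $s_*$. Its largest entry is the $j$th. Thus $1-\gamma=\E\sum_h\varphi(u^J_h)(X_\mu-t_h)^2$ is at least the left side of \eqref{gap}, which gives $\gamma<\alpha$. In particular $\alpha>0$. So \eqref{gap} also holds for constant $t$, where its left side is at least $1$.

(a) By \eqref{var}, $1-\max_UG_l=\inf_tn^{-1}\sum_iM_s(((x_{il}-t_h)^2)_h)$. Also by \eqref{var}, the function $x\mapsto M_s(((x-t_h)^2)_h)^{1/2}$ is $\sqrt k$-Lipschitz for every $t$. Lemma~\ref{random}(a) therefore replaces the empirical law by the population law with error $o(1/L)$. Finally, $M_s/M_{s_*}\to1$ uniformly on positive vectors, by comparison of the $\ell_{|s|}$ and $\ell_{|s_*|}$ norms of $(1/y_h)_h$.

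(b) In $\Gamma_\mu$ we may restrict $t$ to the compact set $[\min_j\mu_j,\max_j\mu_j]^k$. The first claim follows from \eqref{var} and the convergence of the cluster proportions. Suppose $\Gamma(U)\to\gamma$, and pass to a subsequence on which the optimal $\mu$ is fixed and the optimal $t$ converges. With $y^j$ defined from the limit,
\[
1-\gamma+o(1)\ \ge\ \frac1n\sum_iM_{s_*}^{(\hat z_i)}(y^{z_i})\ \ge\ \frac1n\sum_iM_{s_*}(y^{z_i})\ \ge\ 1-\gamma-o(1).
\]
So the limit attains $\gamma$. By A2 and \eqref{strict}, $\hat z_i=h(z_i)$ for all but $o(n)$ points.

(c) Otherwise there is a sequence with $\err(\hat z)\to0$ and $G_l(U)\ge\alpha-o(1)$ for some $l=l_n$. Relabel so that $\hat z_i=z_i$ for all but $o(n)$ points. Since $\phi_{i\hat z_i}\ge1/k$, every $\one^\top\phi_h$ is at least $cn$. The weighted means of feature $l$ are then bounded. Pass to a subsequence on which they converge to $t$ and $\mu^l=\mu$ is fixed. The empirical law of $(\hat z_i,x_{il})$ converges weakly to that of $(J,X_\mu)$. As the integrand is continuous and nonnegative, $\liminf(1-G_l)$ is at least the left side of \eqref{gap}. This is a contradiction.
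\end{proof}

We record three consequences. First, a solution with error below $\eta$ has $e^{\beta(\alpha-o(1))}\le Z(\hat U)\le pe^{\beta(\alpha-\eta)}$, and so
\begin{equation}\label{betabound}
\beta\le2L/\eta.
\end{equation}
Next, suppose $\beta=O(L)$, so that $\beta\tau\to0$. For any $U$, define
\[
H=\{1,\dots,d\}\cup\{l>d:\beta b_l>1\},\qquad Z_H=\sum_{l\in H}e^{\beta G_l}.
\]
By Lemma~\ref{random}(c), $H$ contains at most $C\beta$ irrelevant features. With Lemma~\ref{random}(b), this gives, for fixed $\delta\in(0,1)$,
\begin{equation}\label{heavy}
Z_H\le de^{\beta(\Gamma(U)+\delta)}+C(\delta^{-3}+\beta)e^{\beta G_{\max}(U)}.
\end{equation}
Finally, $e^x-1\le2x$ on $[0,1]$ and $\|\sum_{l>d}v_lv_l^\top\|\le C(1+p/n)$, so
\begin{equation}\label{light}
\sum_{l\notin H}\big(e^{\beta G_l}-e^{-\beta a_l}\big)\le2\beta\sum_{l>d}b_l\le C\beta(1+p/n)\tr(PKP).
\end{equation}

\begin{thm}[Feature selection]\label{select}
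Fix $\epsilon\in(0,1)$. The following hold with high probability.
\begin{itemize}
\item[(a)] If $p\le d^{\kappa-\epsilon}$ and $\lambda=\alpha/((\kappa-\epsilon)\log d)$, every solution has $\err(\hat z)=o(1)$ and $\sum_{l\le d}\hat w_l=1-o(1)$.
\item[(b)] If $p\ge d^{\kappa+\epsilon}$, then for all $\lambda>0$, every solution has $\err(\hat z)\ge\eta$ or $\sum_{l\le d}\hat w_l=o(1)$.
\end{itemize}
\end{thm}
\begin{proof}
(a) We prove the claim about the error under the weaker condition
\begin{equation}\label{weaker}
p\le\min(|s|,n)\,d^{\kappa-\epsilon}.
\end{equation}
Our choice of $\lambda$ gives $e^{\beta\alpha}=d^{\kappa-\epsilon}$ and $de^{\beta\gamma}=d^{\kappa-\epsilon+\epsilon/\kappa}$. For small fixed $\delta>0$, the quantity $R=\beta e^{\beta(\alpha+\delta)}$ is therefore $o(de^{\beta(\gamma-2\delta)})$.

Let $U^*$ maximize $\Gamma$. By Lemmas~\ref{random}(b) and~\ref{gains}(b), at least $cd$ relevant features have $G_l(U^*)\ge\gamma-2\delta$. Every feature has $e^{\beta G_l}\ge1-k\beta/|s|$. Together with \eqref{heavy} and \eqref{light} at $\hat U$, this yields
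\[
p-d+cde^{\beta(\gamma-2\delta)}-CR\ \le\ Z(U^*)\ \le\ Z(\hat U)\ \le\ p-d+de^{\beta(\Gamma(\hat U)+\delta)}+CR.
\]
Thus $\Gamma(\hat U)\ge\gamma-3\delta-o(1)$. As $\delta$ is arbitrary, Lemma~\ref{gains}(b) gives $\err(\hat z)\to0$. If $p\le d^{\kappa-\epsilon}$, the irrelevant features contribute at most $p+CR=o(Z(\hat U))$ to $Z(\hat U)$. This proves the claim about the weights.

(b) Take a solution with error below $\eta$, so that \eqref{betabound} holds. Suppose that $B\to\infty$ is any quantity satisfying
\begin{equation}\label{B}
d\le CB^{1/(\kappa+\epsilon)},\qquad e^\beta\le B^{1/\alpha+o(1)}.
\end{equation}
By \eqref{kappa}, we can fix $\delta$ with $1/(\kappa+\epsilon)+(\gamma+2\delta)/\alpha<1$. Then \eqref{heavy} and Lemma~\ref{gains} give
\begin{equation}\label{small}
Z_H\le de^{\beta(\gamma+2\delta)}+C(\delta^{-3}+\beta)e^{\beta(\alpha-\eta)}\le CB^{1-c}.
\end{equation}
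Since $Z(\hat U)\ge\max(p,e^{\beta(\alpha-o(1))})$, we may take $B=Z(\hat U)$. Hence $\sum_{l\le d}\hat w_l\le Z_H/Z(\hat U)\le Cp^{-c}$.
\end{proof}

Clustering can succeed even when the relevant features hold a vanishing share of the weight. At finite power the next obstacle is collapse. The local stability of the collapsed configuration is well studied for fuzzy $c$-means \citep{ych}. Here we need a global comparison that allows the weights to adapt.

\begin{thm}[Clustering at finite power]\label{finite}
Suppose $|s|=o(n)$, and fix $\epsilon\in(0,1)$. The following hold with high probability.
\begin{itemize}
\item[(a)] If $p\le|s|d^{\kappa-\epsilon}$ and $\lambda$ is as in Theorem~\ref{select}(a), every solution has $\err(\hat z)=o(1)$.
\item[(b)] If $p\ge|s|d^{\kappa+\epsilon}$, then for all $\lambda>0$, every solution is collapsed or has $\err(\hat z)\ge\eta$.
\end{itemize}
\end{thm}
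\begin{proof}
Part (a) was proved under \eqref{weaker}. For (b), suppose that a solution is not collapsed and has error below $\eta$. Then \eqref{betabound} holds, and
\[
T=\frac1n\sum_i\|\hat u_i-\one/k\|^2\in(0,1].
\]
We compare the gain and the cost of this departure from uniform memberships.

For the gain, $\varphi$ is $2k$-Lipschitz and $\varphi(1/k)=1/k$, so $\|P\phi_h\|^2\le\|\phi_h-\one/k\|^2\le CnT$. If $T$ is below a small constant, then $\one^\top\phi_h\ge n/(2k)$ and $\tr(PKP)\le CT$. For larger $T$ the same bound follows from $\tr K\le k^2$. In particular $b_l\le CT$ for every $l$.

For the cost, the second derivative of $x^m$ is at least $(m-1)/k$ on $(0,k]$. Taylor's formula at $x=1$ gives $r_i-1\ge\|\hat u_i-\one/k\|^2/(2|s|)$. So $\bar a=n^{-1}\sum_i(r_i-1)$ is at least $T/(2|s|)$. Put $a_l'=n^{-1}\sum_i(r_i-1)\min(x_{il}^2,1)$. Then $0\le a_l'\le\min(a_l,\bar a)$, and $\sum_la_l'\ge cp\bar a$ by Lemma~\ref{random}(d). By concavity,
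\[
\sum_l(1-e^{-\beta a_l})\ \ge\ \sum_l\frac{a_l'}{\bar a}(1-e^{-\beta\bar a})\ \ge\ cp\min(1,\beta T/|s|).
\]

For $l\in H$ we have $e^{\beta G_l}-e^{-\beta a_l}=e^{\beta G_l}(1-e^{-\beta b_l})\le Ce^{\beta G_l}\min(1,\beta T)$. Adding these bounds to \eqref{light},
\[
0\le Z(\hat U)-p\le C\min(1,\beta T)Z_H+C\beta T(1+p/n)-cp\min(1,\beta T/|s|).
\]
The middle term is negligible beside the last, since $|s|$ and $\beta$ are both $o(\min(n,p))$. As $\min(1,\beta T/|s|)\ge\min(1,\beta T)/|s|$, it follows that
\[
Z_H\ge cp/|s|\ge cd^{\kappa+\epsilon},\qquad Z(\hat U)-p\le CZ_H.
\]
Comparing $\hat U$ with a maximizer of $G_{\max}$ gives
\[
Z(\hat U)\ge e^{\beta(\alpha-o(1))}+p-1-k\beta p/|s|.
\]
Hence $e^{\beta(\alpha-o(1))}\le C(1+\beta)Z_H$. So $B=Z_H$ tends to infinity and satisfies \eqref{B}. Now \eqref{small} reads $Z_H\le CZ_H^{1-c}$, a contradiction.
\end{proof}

We turn to the end of the annealing schedule, and take $s=-\infty$ for the rest of this section. A \emph{partition} will mean a partition of the sample into $k$ nonempty parts. The labels of a solution form one almost surely: if a part were empty, splitting another could raise $G_1$ without lowering any gain.

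For a partition, $\Pi=K-\one\one^\top/n$ is an orthogonal projection of rank $k-1$, and $G_l=b_l=\|\Pi v_l\|^2$. Also $\Gamma_\mu\le\rho$, with equality at the true partition. If two partitions have parts of size at least $cn$ and differ in $o(n)$ labels, their projections differ by $o(1)$ in norm. An \emph{interval partition} of feature $l$ cuts the sample at $k-1$ thresholds on that feature.

Let $\Xi$ be an $n\times n$ matrix of independent standard normal variables, and define
\begin{equation}\label{energy}
\mathcal E_n=\sqrt{\frac2n}\ \E\max_{S_1,\dots,S_k}\ \sum_{h=1}^k\frac1{|S_h|}\sum_{i,i'\in S_h}\Xi_{ii'}=\sqrt{\frac2n}\ \E\max_\Pi\tr(\Pi\Xi),
\end{equation}
with both maxima over partitions. This is the ground state energy of a size-normalized Potts spin glass, and depends only on $n$ and $k$. Constants of this kind also govern extremal cuts of random graphs \citep{dms}.

We have $c\le\mathcal E_n\le C$. The upper bound follows from $\E\|\Xi\|\le2\sqrt n$. The lower bound is Sudakov's inequality, applied to $e^{cn}$ randomly chosen partitions whose projections are pairwise at Frobenius distance at least $c$.

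By passing to subsequences, we may assume that $\omega$ has a limit in $[0,\infty]$.

\begin{lem}\label{noise}
The following hold with high probability.
\begin{itemize}
\item[(a)] $\max_\Pi\tr(\Pi A)=\mathcal E_n\omega+o(\omega)+O(1)$.
\item[(b)] The true partition and all interval partitions have $|\tr(\Pi A)|\le o(\omega)+O(1)$. Every interval partition of a feature $l$ has $G_{l'}\le\rho+o(1)$ for all $l'\ne l$.
\item[(c)] There is a deterministic function $F_n$ such that $|\#\{l>d:G_l>t\}-F_n(t)|\le Cn\omega$ for all partitions and all $t$.
\end{itemize}
\end{lem}
\begin{proof}
(a) For bounded $\omega$ this follows from Lemma~\ref{random}(c), so let $\omega\to\infty$. Identify $\one^\perp$ with $\R^N$, where $N=n-1$. For $l>d$ write $v_l=\zeta_l/\|\zeta_l\|$ with $\zeta_l$ standard Gaussian. Put $A'=\sum_{l>d}(\zeta_l\zeta_l^\top-I)/N$ and $q_l=\|\zeta_l\|^2/N-1$. Then
\[
A'-A=\sum_{l>d}q_l\Big(v_lv_l^\top-\frac IN\Big)+\frac IN\sum_{l>d}q_l .
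\]
The $q_l$ are independent of the $v_l$, and both $\|q\|_2$ and $\sum_lq_l$ are $O(\omega)$ in probability. Also $\|q\|_\infty=o(1)$ with high probability. Bernstein's inequality on a $1/4$-net of the sphere bounds the norm of the first sum by $C(\|q\|_2/\sqrt n+\|q\|_\infty)$. Thus $\|A'-A\|=o(\omega)$.

Since $(p-d)/N\to\infty$, the empirical spectral law of $A'/\omega$ converges to the semicircle law on $[-2,2]$ \citep{by}. The Gaussian matrix with columns $\zeta_l$ has all singular values within $\sqrt N+t$ of $\sqrt{p-d}$, with probability at least $1-2e^{-t^2/2}$ \citep{ds}. So $\|A'/\omega\|\le2+o(1)$.

The Gaussian orthogonal ensemble matrix $W=P(\Xi+\Xi^\top)P/\sqrt{2n}$ on $\one^\perp$ has the same limiting spectral law and the same norm bound. Hence the ordered eigenvalues of $A'/\omega$ and $W$ differ uniformly by $o(1)$. Both laws are orthogonally invariant, so we can couple the matrices to have the same eigenvectors. Then $\|A'/\omega-W\|=o(1)$. Finally, $\max_\Pi\tr(\Pi W)$ has mean $\mathcal E_n$ and, by Gaussian concentration, variance $O(1/n)$.

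(b) Up to relabelling, there are at most $pn^{k-1}$ interval partitions. To treat one for feature $l$, condition on that feature and the true labels. For irrelevant $l'\ne l$, the gains $G_{l'}$ are independent, with mean $(k-1)/(n-1)$ and sub-exponential norm $O(1/n)$. Bernstein's inequality and a union bound give
\[
|\tr(\Pi A)|\le1+C(\sqrt{pL}+L)/n=o(\omega)+O(1).
\]
The same applies to the true partition. For all $l'\ne l$, the union bound also gives $\|\Pi\xi_{\cdot l'}\|\le C\sqrt L$. The signal part of $v_{l'}$ has norm at most $\sqrt\rho+o(1)$, so $\|\Pi v_{l'}\|\le\sqrt\rho+o(1)$.

(c) For a fixed partition, the gains of the irrelevant features are independent and identically distributed. By rotation invariance, their law does not depend on the partition. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{mas} bounds the probability of a deviation larger than $x$, for some $t$, by $2e^{-2x^2/(p-d)}$. Take $x=Cn\omega$ and sum over at most $k^n$ partitions.
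\end{proof}

We can now evaluate the maximum of $Z$. There are three competitors: the true partition, a partition fitted to one feature, and a partition fitted to the irrelevant features together. Their respective rewards are
\[
V_1=de^{\beta\rho},\qquad V_2=e^{\beta\alpha},\qquad V_3=\mathcal E_n\beta\omega .
\]
Put $V=\max(V_1,V_2,V_3)$. The next lemma shows that no partition gains by combining these rewards.

\begin{lem}\label{three}
Let $\beta=O(L)$ and $g(t)=e^{\beta t}-1-\beta t$. There is a number $Z_0$, independent of the partition, such that uniformly over partitions
\begin{equation}\label{expand}
Z-Z_0=\beta\tr(\Pi A)+Y+o(\beta\omega),\qquad Y=\sum_{l\le d}(e^{\beta G_l}-1)+\sum_{l>d}\big(g(G_l)-g(\tau)\big)_+\ge0.
\end{equation}
If also $\beta\to\infty$, then:
\begin{itemize}
\item[(a)] $\max Z-Z_0\ge V-o(V)$;
\item[(b)] partitions with error tending to zero have $Z-Z_0\le V_1+o(V)$;
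\item[(c)] partitions with error bounded away from zero have $Z-Z_0\le\max(V_2,V_3)+o(V)$.
\end{itemize}
\end{lem}
\begin{proof}
For $l>d$, write
\[
e^{\beta G_l}=1+\beta G_l+g(\min(G_l,\tau))+(g(G_l)-g(\tau))_+ .
\]
The first two terms sum to $\beta\tr(\Pi A)$ plus a constant. The third sums to $\int_0^\tau g'(t)\,\#\{l>d:G_l>t\}\,dt$. By Lemma~\ref{noise}(c), this differs from a constant by at most
\[
Cn\omega g(\tau)\le Cn\omega\beta^2\tau^2\le C\beta\omega L^3/n=o(\beta\omega).
\]
This proves \eqref{expand}.

Now let $\beta\to\infty$, so that terms of order $\beta$ are $o(V_2)$. Apply Lemma~\ref{random}(b) with $\delta=\beta^{-3/2}$. All but $C\beta^5$ relevant features then satisfy $e^{\beta G_l}=(1+o(1))e^{\beta\Gamma_{\mu^l}}$.

(a) At the true partition, this gives $Y\ge V_1-o(V)$, since $\beta^5e^{\beta\rho}=o(V_2)$. The maximum of $G_{\max}$ is attained at an interval partition, where $Y\ge V_2-o(V)$ by the $o(1/L)$ bound in Lemma~\ref{gains}(a). In both cases the trace term is $o(V)$ by Lemma~\ref{noise}(b). Lastly, Lemma~\ref{noise}(a) gives a partition whose trace term is $V_3-o(V)$.

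For the upper bounds, put $\alpha'=(\alpha+\rho)/2$. The exceptional relevant features with $G_l\le\alpha'$ contribute at most $C\beta^5e^{\beta\alpha'}$ to $Y$. The irrelevant features with $G_l\le\alpha'$ contribute at most $C\beta e^{\beta\alpha'}$, by Lemma~\ref{random}(c) and $g(t)\le\beta te^{\beta t}$. Therefore
\begin{equation}\label{Y}
Y\le(1+o(1))\,de^{\beta\Gamma}+\sum_{l:\,G_l>\alpha'}e^{\beta G_l}+o(V_2).
\end{equation}
By Lemma~\ref{random}(b,c) and $\Gamma\le\rho$, the sum has a bounded number of terms.

(b) By Lemma~\ref{gains}(c), the sum in \eqref{Y} is $o(V_2)$. The projection $\Pi$ is within $o(1)$ of the true one. So the trace term is $o(V)$ by Lemmas~\ref{random}(c) and~\ref{noise}(b).

(c) By Lemma~\ref{gains}(b), $\limsup\Gamma<\rho$, so the first term of \eqref{Y} is $o(V_1)$. Pass to a subsequence on which $G_{\max}$ converges. If its limit is below $\alpha$, then $Y=o(V)$, and Lemma~\ref{noise}(a) gives $Z-Z_0\le V_3+o(V)$.

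It remains to treat $G_l\to\alpha$ for some $l=l_n$. We claim that the partition is then close to an interval partition of feature $l$. Pass to a subsequence on which $\mu^l=\mu$ is fixed and the proportions of the parts converge. Let $S$ index the parts with positive limiting proportion. Their means on feature $l$ are bounded, and we may assume that they converge to $(t_h)_{h\in S}$. The other parts hold $o(n)$ points, so Lemma~\ref{random}(a) gives
\[
1-\alpha=\lim(1-G_l)\ \ge\ \E\min_{h\in S}(X_\mu-t_h)^2\ \ge\ 1-\alpha.
\]
Since $X_\mu$ has full support, adding a new center would strictly lower the expectation. Hence $|S|=k$ and the $t_h$ are distinct. Equality also gives
\[
\frac1n\sum_i\Big[(x_{il}-t_{\hat z_i})^2-\min_h(x_{il}-t_h)^2\Big]\to0,
\]
where $\hat z$ denotes the labels of the partition. As $X_\mu$ has no atoms, all but $o(n)$ points are assigned to their nearest $t_h$. This proves the claim.

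The projection $\Pi$ is thus within $o(1)$ of that of an interval partition of feature $l$. By Lemmas~\ref{random}(c) and~\ref{noise}(b), the trace term is $o(V)$, and feature $l$ is the only one in the sum in \eqref{Y}. Its contribution is at most $(1+o(1))V_2$ by Lemma~\ref{gains}(a).
\end{proof}

Comparing the three rewards gives the main result.

\begin{thm}[Sharp threshold after annealing]\label{main}
Let $s=-\infty$, so that $\kappa=\alpha/(\alpha-\rho)$, and put
\[
p_*=n\left(\frac{(\alpha-\rho)\,d^{\kappa}}{\mathcal E_n\log d}\right)^2 .
\]
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $p\le(1-\epsilon)p_*$ and $1/\lambda=(\log d)/(\alpha-\rho)-\epsilon/2$, then with high probability every solution has $\err(\hat z)=o(1)$.
\item[(b)] If $p\ge(1+\epsilon)p_*$, there is $\eta'>0$ such that, with high probability, every solution for every $\lambda>0$ has $\err(\hat z)\ge\eta'$.
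\end{itemize}
\end{thm}
\begin{proof}
Put $\beta_c=(\log d)/(\alpha-\rho)$. At $\beta=\beta_c$ we have $V_1=V_2=d^\kappa$ and $V_3=d^\kappa\sqrt{(p-d)/p_*}$.

(a) At $\beta=\beta_c-\epsilon/2$,
\[
V_2/V_1=e^{-(\alpha-\rho)\epsilon/2},\qquad V_3/V_1\le\sqrt{1-\epsilon}\,e^{\rho\epsilon/2}\le e^{-(1-\rho)\epsilon/2}.
\]
Both bounds are constants below $1$. By Lemma~\ref{three}(a,c), no sequence of maximizers of $Z$ has error bounded away from zero.

(b) Here $\omega\ge cd^\kappa/\log d$, so $d=o(\omega)$. If the claim fails, there is a sequence of penalties and solutions with error tending to zero. By \eqref{betabound}, $\beta=O(L)$. We may assume that $\beta$ is bounded or tends to infinity.

If $\beta$ is bounded, then $Y\le C\beta d=o(\beta\omega)$ for every partition, by Lemma~\ref{random}(c). The solution has $\tr(\Pi A)=o(\omega)$, since its projection is within $o(1)$ of the true one. By Lemma~\ref{noise}(a), another partition has $\tr(\Pi A)\ge c\omega$. In view of \eqref{expand}, this contradicts optimality.

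If $\beta\to\infty$, then Lemma~\ref{three}(a,b) forces $V_1\ge(1-o(1))\max(V_2,V_3)$. The comparison with $V_2$ gives $\beta\le\beta_c+o(1)$. The function $e^{\beta\rho}/\beta$ increases for $\beta>1/\rho$, so the comparison with $V_3$ gives
\[
\mathcal E_n\omega\le(1+o(1))\frac{de^{\beta\rho}}{\beta}\le(1+o(1))\frac{d^\kappa}{\beta_c}.
\]
Thus $p-d\le(1+o(1))p_*$. Since $d=o(p_*)$, this contradicts $p\ge(1+\epsilon)p_*$.
\end{proof}

\section{Discussion}\label{disc}
Entropy weighting gives a provable improvement over unweighted clustering, raising the tolerable dimension from order $nd^2$ to order $nd^{2\kappa}/\log^2d$. The improvement stops there because one parameter has two jobs. The penalty must be small for the relevant features to outweigh the irrelevant ones, and large to keep a single feature from taking over. In the range $d^{\kappa+\epsilon}\le p\le(1-\epsilon)p_*$, the annealed method can cluster correctly, but only with almost all of its weight on irrelevant features.

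These limits belong to the objective. In our model, two features with the same profile in $\mathcal M$ have sample correlation $\rho+o(1)$, while an irrelevant feature has correlation $o(1)$ with every other. Thresholding the correlations therefore identifies the relevant features throughout the range of A1.

Our results concern global minimizers, as does the consistency theorem of \citet{ewp}. An iterative algorithm may stop at a local minimizer with different behavior. Standardization also matters: the simulations of \citet{ewp} give the irrelevant features larger variance, which by itself lowers their weight, and we do not cover that case. Finally, we have not determined the clustering threshold for finite $|s|$ of order $n$ or larger, between the regimes of Theorems~\ref{finite} and~\ref{main}.

\begin{thebibliography}{99}
\bibitem[Alemanno(2026)]{ale} Alemanno, F. (2026). Attention over noisy examples: generalization and memorization in the exponential Hopfield network. arXiv:2610.22191.
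\bibitem[Arias-Castro and Pu(2017)]{acp} Arias-Castro, E. and Pu, X. (2017). A simple approach to sparse clustering. \emph{Computational Statistics \& Data Analysis}, 105.
\bibitem[Bai and Yin(1988)]{by} Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Annals of Probability}, 16.
\bibitem[Bezdek(1981)]{bez} Bezdek, J. C. (1981). \emph{Pattern Recognition with Fuzzy Objective Function Algorithms}. Plenum.
\bibitem[Chakraborty et~al.(2020)]{ewp} Chakraborty, S., Paul, D., Das, S., and Xu, J. (2020). Entropy regularized power $k$-means clustering. arXiv:2001.03452. Published as Entropy weighted power $k$-means clustering, \emph{AISTATS}, PMLR 108:691--701.
\bibitem[Chakraborty et~al.(2023)]{cpd} Chakraborty, S., Paul, D., and Das, S. (2023). On consistent entropy-regularized $k$-means clustering with feature weight learning: algorithm and statistical analyses. \emph{IEEE Transactions on Cybernetics}, 53:4779--4790.
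\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.
\bibitem[de~Amorim and Makarenkov(2026)]{am} de Amorim, R. C. and Makarenkov, V. (2026). Cluster-adaptive feature extraction and its theoretical foundation with Minkowski weighted $k$-means. arXiv:2603.25958.
\bibitem[Dembo et~al.(2017)]{dms} Dembo, A., Montanari, A., and Sen, S. (2017). Extremal cuts of sparse random graphs. \emph{Annals of Probability}, 45.
\bibitem[Demircigil et~al.(2017)]{dem} Demircigil, M., Heusel, J., L\"owe, M., Upgang, S., and Vermet, F. (2017). On a model of associative memory with huge storage capacity. \emph{Journal of Statistical Physics}, 168.
\bibitem[Derrida(1981)]{der} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24.
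\bibitem[Fournier and Guillin(2015)]{fg} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162.
\bibitem[Friedman and Meulman(2004)]{fm} Friedman, J. H. and Meulman, J. J. (2004). Clustering objects on subsets of attributes. \emph{Journal of the Royal Statistical Society B}, 66.
\bibitem[Giraud and Verzelen(2019)]{gv} Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Mathematical Statistics and Learning}, 1.
\bibitem[Jin et~al.(2017)]{jkw} Jin, J., Ke, Z. T., and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Annals of Statistics}, 45.
\bibitem[Jing et~al.(2007)]{jnh} Jing, L., Ng, M. K., and Huang, J. Z. (2007). An entropy weighting $k$-means algorithm for subspace clustering of high-dimensional sparse data. \emph{IEEE Transactions on Knowledge and Data Engineering}, 19.
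\bibitem[Kieffer(1983)]{kie} Kieffer, J. C. (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Transactions on Information Theory}, 29.
\bibitem[Lucibello and M\'ezard(2024)]{lm} Lucibello, C. and M\'ezard, M. (2024). Exponential capacity of dense associative memories. \emph{Physical Review Letters}, 132.
\bibitem[Massart(1990)]{mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18.
\bibitem[Ndaoud(2022)]{nd} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 50.
\bibitem[Vershynin(2018)]{ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Xu and Lange(2019)]{xl} Xu, J. and Lange, K. (2019). Power $k$-means clustering. \emph{ICML}, PMLR 97.
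\bibitem[Yu et~al.(2004)]{ych} Yu, J., Cheng, Q., and Huang, H. (2004). Analysis of the weighting exponent in the FCM. \emph{IEEE Transactions on Systems, Man, and Cybernetics B}, 34.
\end{thebibliography}
\end{document}
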